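\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PB}{\bar\Phi}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\title{Optimal Uniformly Efficient Simulation\\ for Extremes of Gaussian Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how efficient a single change of measure can be for the probabilities $P(\sup_t\{\sigma(t)f(t)+\mu(t)\}>b)$ when $\sigma$ and $\mu$ range over a $\beta$-H\"older class. For a Gaussian field $f$ in dimension $d$ whose correlation has H\"older index $\alpha$, we construct a change of measure with relative second moment $O(V_b)$, where $V_b=b^{2+2d/\max(\alpha,\beta)}$. The bound does not depend on the discretization, and for nondegenerate fields no change of measure does better. For these fields an explicit Gaussian mixture attains the optimal sample size $V_b\eps^{-2}\log(1/\delta)$ for relative error $\eps$ and confidence $1-\delta$. Moreover, order $V_b\log b$ replicates are necessary and sufficient for one sample to be accurate on the whole class at once.
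\end{abstract}

\section{Introduction}

Let $\{f(t):t\in T\}$ be a continuous centered Gaussian field with unit variance, indexed by a compact set $T\subset\mathbb R^d$. We study the computation of
\[
w_{\sigma,\mu}(b)=P\Big(\sup_{t\in T}\{\sigma(t)f(t)+\mu(t)\}>b\Big)
\]
for large $b$, from one Monte Carlo sample that must serve every pair $(\sigma,\mu)$ in a H\"older class. The need for such a sample arises when a model is recalibrated repeatedly, or when a failure probability is optimized over a family of designs.

For a single known pair, Adler, Blanchet and Liu \cite{ABL} gave importance sampling algorithms whose cost is polynomial in $b$. Li and Liu \cite{LL} reduced the cost to a constant under local expansions of the correlation and the variance. Uniform efficiency over a family of events was studied by Glasserman and Juneja \cite{GJ} for sums of light-tailed variables. For finitely many events, Beh and Morio \cite{BM} recently characterized the sampling density with the smallest worst-case relative variance.

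The closest earlier work is that of Li and Xu \cite{LX}, who posed the problem considered here. Suppose that $\sigma,\mu$ have H\"older index $\beta$ and that the correlation of $f$ has H\"older index $\alpha$. Put $\beta^*=\min(\alpha,\beta)$. On a lattice chosen to give relative bias $\eps$, their main theorem \cite[Theorem 2]{LX} bounds the relative second moment of a mixture estimator, uniformly over the class, by a multiple of
\begin{equation}\label{eq:old}
b^{q}\eps^{-q_1},\qquad q=\frac{4d}{\beta^*}\Big(\frac{3d}{\beta^*}+2+\eps_0\Big)+6,\qquad q_1=\frac{4d}{\beta^*}+2d\eps_0 ,
\end{equation}
where $\eps_0>0$ is arbitrary. For an index set of $M$ points their bound is $M^2b^6$. We know of no later improvement of these uniform bounds, and of no lower bound for this class.

We find the optimal order. When the range of $\sigma$ is a proper interval, it is
\[
V_b=b^{\,2+2d/\max(\alpha,\beta)} .
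\]
Under the assumptions of \cite{LX}, we replace \eqref{eq:old} by $V_b$ on every lattice and for the continuous field itself. The dependence on $\eps$ disappears, the exponent becomes linear in $d$, and the larger of the two H\"older indices takes the place of the smaller. For the Ornstein--Uhlenbeck process with Lipschitz $\sigma$ and $\mu$, a bound exceeding $b^{26}\eps^{-4}$ becomes $b^4$. A matching lower bound holds for every change of measure whenever $\alpha$ is the exact index of the field on some ball. In the discrete case the optimal order is $Mb^2$.

We also strengthen the kind of guarantee. The accuracy statement of \cite{LX} applies to each pair fixed in advance, and so does not cover a pair selected after inspecting the sample. We show that, at a logarithmic extra cost, one sample is accurate for all pairs at once, and that a logarithm is unavoidable.

Several ingredients come from other work. Mixtures of exponential tilts over locations are a standard tool for Gaussian maxima \cite{NSY}, and dominating a family of likelihoods by one density is the principle of Shtarkov's universal code \cite{Sh}. Our first algorithm obtains such a domination by building a chaining argument into the sampler. Our second algorithm uses Fujishige's decomposition \cite{Fu}. The sampling bound for unions that accompanies it is a form of cut sparsification \cite{BK,CKN}, and we include a short proof without claiming that bound as new. The lower bounds combine the double sum method \cite{Pi} with the elementary fact that $R$ disjoint events force a relative second moment of at least $R$; see, e.g., \cite{BM}.

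Section \ref{sec:crit} states the assumptions and criteria. Section \ref{sec:main} presents the algorithms and the main results. Section \ref{sec:ex} gives examples, and Section \ref{sec:proofs} contains the proofs.

\section{Efficiency Criteria}\label{sec:crit}

\subsection{Assumptions and scales}

Write $r(s,t)=E f(s)f(t)$ and $T_N=T\cap N^{-1}\mathbb Z^d$. The following conditions are in force throughout.
\begin{itemize}
\item[C1.] The class $\cC$ consists of all pairs $\sigma:T\to[\sigma_l,\sigma_u]$ and $\mu:T\to[\mu_l,\mu_u]$ with $|\sigma(s)-\sigma(t)|+|\mu(s)-\mu(t)|\le\kappa_H|s-t|^\beta$. Here $\sigma_l,\kappa_H,\beta>0$, and at least one of the two ranges has positive length.
\item[C2.] For all $N$, each point of $T$ lies within distance $\kappa_m/N$ of $T_N$.
\item[C3.] The paths of $f$ are almost surely continuous.
\item[C4.] For some $\alpha,\kappa_r>0$, we have $1-r(s,t)\le\kappa_r|s-t|^\alpha$ on $T\times T$.
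\end{itemize}
These are the conditions of \cite{LX}, with the one-element class left out and with C4 weakened. Their C4 implies ours with $\alpha$ equal to their $\beta'$, and ours also allows $\alpha=2$ for smooth fields. Condition C2 is used only to bound the bias. Some results use a further condition on a subset $T_0\subset T$.
\begin{itemize}
\item[C5.] The set $T_0$ is compact and convex with nonempty interior, and for some $\kappa_r'>0$ we have $1-r(s,t)\ge\kappa_r'|s-t|^\alpha$ on $T_0\times T_0$.
\end{itemize}

A pair $(\sigma,\mu)$ enters only through its \emph{boundary}
\[
u(t)=\frac{b-\mu(t)}{\sigma(t)}\in[u_-,u_+],\qquad u_-=\frac{b-\mu_u}{\sigma_u},\quad u_+=\frac{b-\mu_l}{\sigma_l},
\]
where $b$ is large. Let $B=b^2$ if $\sigma_l<\sigma_u$, and let $B=b$ otherwise. Define
\begin{equation}\label{eq:scales}
h_f=b^{-2/\alpha},\qquad h_c=B^{-1/\beta},\qquad h=\max(h_f,h_c),\qquad V_b=Bh^{-d}.
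\end{equation}
These quantities have a simple meaning. Moving a boundary by $1/b$ changes the probability by a constant factor, so there are about $B$ distinguishable levels. A high excursion has width about $h_f$, and a boundary is essentially constant over distances $h_c$. Hence there are about $h^{-d}$ distinguishable locations.

\subsection{Uniform and simultaneous accuracy}

The field is simulated on a nonempty compact set $S\subset T$, typically $T_N$ or $T$. We drop $\sigma,\mu,b$ from the notation and write
\[
A^S=\{f(t)>u(t)\text{ for some }t\in S\},\qquad w^S=P(A^S),\qquad w=w^T .
\]
A \emph{change of measure} is a law $Q$ for the path on $S$, together with a weight $W\ge0$ such that $E^Q[W;D]=P(D)$ for every Borel set $D$ contained in one of the events $A^S$. Thus $W=dP/dQ$ on these events. Both may depend on $b$, $S$, $r$ and $\cC$, but not on the pair. The estimator $L=W I(A^S)$ has mean $w^S$. Let $Z$ be its average over $n$ independent paths from $Q$, the same paths being used for all pairs. We write $\Pr$ for the law of the sample.

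Following \cite{LX}, $Q$ is uniformly polynomially efficient with order $p$ if $\mathrm{Var}^Q(L)/w^2=O(|\log w|^p)$ uniformly over $\cC$. Note that $|\log w|\asymp b^2$. We distinguish two guarantees for $Z$.

\begin{definition}
The sample is \emph{uniformly $(\eps,\delta)$-accurate} if $\Pr(|Z-w|>\eps w)\le\delta$ for each pair in $\cC$. It is \emph{simultaneously $(\eps,\delta)$-accurate} if, on one event of probability at least $1-\delta$, the inequality $|Z-w|\le\eps w$ holds for all pairs in $\cC$.
\end{definition}

In all statements, $\eps,\delta\in(0,1)$ and $b\ge b_0$. The constants $\kappa$ and $b_0$ may depend on $T$, $T_0$, the field and the constants in C1--C5. They do not depend on $b$, $S$, $\eps$, $\delta$, $n$, $Q$ or the pair $(\sigma,\mu)$.

\section{Optimal Uniformly Efficient Estimation}\label{sec:main}

\subsection{Discrete case}

Suppose that $T$ has $M$ points and $S=T$. Put $\Theta=[u_-,u_++1]$. Draw $\tau$ uniformly from $T$ and $\theta$ uniformly from $\Theta$, and add $\theta r(\tau,\cdot)$ to an ordinary path. The resulting law satisfies
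\begin{equation}\label{eq:disc}
\frac{dQ}{dP}=\frac1{M|\Theta|}\sum_{t\in T}\int_\Theta e^{\theta f(t)-\theta^2/2}\,d\theta .
\end{equation}

\begin{proposition}\label{prop:disc}
Assume only C1. With $\kappa$ and $b_0$ depending only on the constants in C1, the measure \eqref{eq:disc} satisfies $L\le\kappa MBw$, and hence $E^QL^2\le\kappa MBw^2$, for all pairs. Conversely, if $r(s,t)<1$ for all $s\ne t$, then
\[
\liminf_{b\to\infty}\ \inf_Q\ \sup_{\cC}\ \frac{E^QL^2}{MBw^2}\ge\frac1\kappa .
\]
\end{proposition}

\subsection{Continuous case}

On a fine lattice the factor $M$ is wasteful. To remove it, we give little mass to fine-scale points and compensate by also tilting their increments.

Choose sets $S_0\subset S_1\subset\cdots$ such that $S_j$ is a maximal $2^{-j}h_f$-separated subset of $S$. The depth $j(t)$ of $t\in S_\infty=\bigcup_jS_j$ is the least $j$ with $t\in S_j$. If $j(t)\ge1$, choose a parent $t'\in S_{j(t)-1}$ with $|t-t'|\le2^{1-j(t)}h_f$. If $j(t)=0$, put $t'=t$. Define
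\[
\lambda_t=2^{\alpha j(t)/2},\qquad Y_t=f(t)+\lambda_t\{f(t)-f(t')\},\qquad
s_t^2=\mathrm{Var}(Y_t)=1+2\lambda_t(1+\lambda_t)\{1-r(t,t')\}.
\]
Let $\pi$ be the probability distribution on $S_\infty$ with $\pi_t\propto2^{-(d+1)j(t)}$.

\begin{algorithm}[H]
\caption{Mixture of extrapolated mean shifts}\label{alg:one}
Draw $\tau$ from $\pi$, and draw $\theta$ uniformly from $\Theta$\;
Draw an independent path $f_0$ on $S$ under $P$\;
\KwOut{$f=f_0+\theta\{(1+\lambda_\tau)r(\tau,\cdot)-\lambda_\tau r(\tau',\cdot)\}$}
\end{algorithm}

By the Cameron--Martin formula, the weight is given by
\begin{equation}\label{eq:RN}
\frac1W=\frac{dQ}{dP}=\frac1{|\Theta|}\sum_{t\in S_\infty}\pi_t\int_\Theta e^{\theta Y_t-\theta^2s_t^2/2}\,d\theta .
\end{equation}
Each integral has a closed form in terms of the normal distribution function $\Phi$. If $S$ has $M$ points, the sum has $M$ terms, and a replicate costs $O(M^2)$ operations after one factorization of the covariance matrix.

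Algorithm \ref{alg:one} turns out to be optimal when C5 holds on $T$. For arbitrary fields we need a second construction. Tile $\mathbb R^d$ by half-open cubes of diameter $\ell\le1$, and call their nonempty intersections with a set the \emph{$\ell$-cells} of that set. For $0<\eps\le1$, let $\cE(\ell,\eps)$ be the list of events
\[
\Big\{\sup_Kf>v\Big\},\qquad \Big\{\inf_Kf>v\Big\},
\]
where $K$ runs over the $\ell$-cells of $S$ and $v$ runs over the \emph{levels} $u_-+k\eps/b\in\Theta$, $k=0,1,\dots$. Its length is $R=O(B\eps^{-1}\ell^{-d})$. For a list $E_1,\dots,E_R$, write $E_I=\bigcup_{i\in I}E_i$.

\begin{algorithm}[H]
\caption{Balanced mixture of conditional laws}\label{alg:two}
\KwIn{A finite measure $\nu$, by default $P$, and events $E_1,\dots,E_R$, with $\nu$-null events discarded}
For $g=1,2,\dots$, until all indices are used, choose a nonempty set $I_g$ of unused indices that minimizes $\nu(E_I\setminus\bigcup_{k<g}G_k)/|I|$. Call the minimum $m_g$, and put $G_g=E_{I_g}\setminus\bigcup_{k<g}G_k$\;
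Select $g$ with probability $|I_g|/R$, and draw $f$ from $\nu(\cdot\cap G_g)/\nu(G_g)$\;
\KwOut{$f$ and $W=Rm_g$}
\end{algorithm}

We first bound the bias, and then state the main upper bound.

\begin{theorem}\label{thm:bias}
We have $(1-\eps)w\le w^{T_N}\le w$ for all pairs in $\cC$ whenever
\[
N\ge N_0(\eps,b):=\kappa\max\Big\{\big(b^2\eps^{-2}\log(b/\eps)\big)^{1/\alpha},\ (B/\eps)^{1/\beta}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:var}
For every $S$ and all pairs in $\cC$, the following bounds hold almost surely.
\begin{itemize}
\item[(i)] Algorithm \ref{alg:one} gives $L\le\kappa Bh_f^{-d}w$.
\item[(ii)] Algorithm \ref{alg:two} with the list $\cE(h_c,1)$ gives $L\le\kappa Bh_c^{-d}w$.
\item[(iii)] If C5 holds with $T_0=T$, Algorithm \ref{alg:one} gives $L\le\kappa V_bw$.
\end{itemize}
In particular, under C1--C4 alone, one of the two algorithms satisfies $L\le\kappa V_bw$ and
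\[
\sup_{\cC}\frac{E^QL^2}{w^2}\le\kappa V_b .
\]
For that algorithm, and in case (iii), $n\ge\kappa V_b\eps^{-2}\log(2/\delta)$ implies $\Pr(|Z-w^S|>\eps w)\le\delta$ for each pair.
\end{theorem}

\begin{remark}
The proof of (i) does not use the H\"older continuity of $\sigma$ and $\mu$, and the proof of (ii) does not use C4. Uniform polynomial efficiency therefore needs a H\"older condition on the field or on the class, but not on both.
\end{remark}

The class $\cC$ is infinite dimensional, and a union bound over a net of $\cC$ would cost a further power of $b$. The next theorem avoids that loss.

\begin{theorem}\label{thm:sim}
Let $q_0=4+\max(4d/\alpha,d/\beta)$. For every $S$ there is a change of measure such that, if
\[
n\ge\kappa\,\Lambda V_b\,\eps^{-q_0}\log(b/\delta),
\]
then with probability at least $1-\delta$ we have $|Z-w^S|\le\eps w$ for all pairs in $\cC$ at once. If C5 holds with $T_0=T$, Algorithm \ref{alg:one} achieves this with $\Lambda=1$. Under C1--C4 alone, Algorithm \ref{alg:two} with a suitable list achieves it with $\Lambda=1$ when $h_c\ge h_f$, and with $\Lambda=(\log b)^{d/\alpha}$ otherwise.
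\end{theorem}

With $\nu=P$, Algorithm \ref{alg:two} involves unknown probabilities. It can be implemented by resampling from a pilot run of Algorithm \ref{alg:one}.

\begin{proposition}\label{prop:pilot}
Let $S$ be finite, and let $R$ be the length of the list used in Theorem \ref{thm:var} or \ref{thm:sim}. Draw paths $f_1,\dots,f_m$ from Algorithm \ref{alg:one}, where $m\ge\kappa RBh_f^{-d}\eps^{-2}\log(2R/\delta)$. Run Algorithm \ref{alg:two} with $\nu=m^{-1}\sum_kW(f_k)\delta_{f_k}$, setting $Z=0$ if every listed event is $\nu$-null. Then $Z$ is unbiased for $w^S$, and the sample size statements of Theorems \ref{thm:var} and \ref{thm:sim} remain valid. Step 1 reduces to at most $R$ linear programs of size polynomial in $m$ and $R$.
\end{proposition}

The pilot is larger than the final sample. It is run once, and only the final $n$ paths are stored and examined for each new pair.

\subsection{Lower bounds}

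\begin{theorem}\label{thm:low}
Suppose that $\beta\le1$ and that C5 holds for some $T_0\subset T$. For every $S$ and every change of measure, the following statements hold.
\begin{itemize}
\item[(i)] If $w^S\ge w/2$ throughout $\cC$, as is the case for $S=T$, then $\sup_{\cC}\mathrm{Var}^Q(L)/w^2\ge V_b/\kappa$.
\item[(ii)] There is a pair in $\cC$ such that, for all $n\ge1$ and $\eps\le1/4$,
\[
\Pr\big(Z<(1-\eps)w\big)\ge\tfrac1{200}\exp(-\kappa n\eps^2/V_b).
\]
\item[(iii)] If $n\le\kappa^{-1}V_b\log b$, then with probability at least $1/2$ some pair in $\cC$ has $Z<w/2$.
\end{itemize}
\end{theorem}

The restriction $\beta\le1$ is natural, since for $\beta>1$ the functions in C1 are constant on $T_0$. Theorems \ref{thm:bias}--\ref{thm:low} immediately give the following.

\begin{corollary}\label{cor}
Suppose that $\beta\le1$ and that C5 holds with $T_0=T$. Let $\eps\le1/4$ and $\delta\le1/400$, and let $S=T$ or $S=T_N$ with $N\ge N_0(\eps/2,b)$. Over all changes of measure,
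\begin{itemize}
\item[(i)] the smallest worst-case relative variance is of order $V_b$;
\item[(ii)] the smallest $n$ giving uniform $(\eps,\delta)$-accuracy is of order $V_b\eps^{-2}\log(1/\delta)$;
\item[(iii)] for fixed $\eps$ and $\delta$, the smallest $n$ giving simultaneous $(\eps,\delta)$-accuracy is of order $V_b\log b$.
\end{itemize}
Algorithm \ref{alg:one} attains all three orders without knowledge of $\beta$ or $\kappa_H$. If $\sigma_l<\sigma_u$, the best order of uniform polynomial efficiency is exactly $1+d/\max(\alpha,\beta)$.
\end{corollary}

\begin{remark}
Optimality here refers to the variance and the number of replicates under a single change of measure, which is the setting of \cite{LX}. We prove no lower bound on the running time of other kinds of algorithms. We have not optimized $q_0$, and we do not know whether the factor $(\log b)^{d/\alpha}$ in the last case of Theorem \ref{thm:sim} is needed.
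\end{remark}

\section{Examples}\label{sec:ex}

Table \ref{tab} evaluates the exponents for the Lipschitz class $\beta=1$. The first two fields are those simulated in \cite{LX}. All three satisfy C5 on $T$, so the last two columns are sharp and are attained by Algorithm \ref{alg:one}.

\begin{table}[ht]
\centering
\begin{tabular}{llcccc}\hline
$r(s,t)$ & $T$ & $\alpha$ & Bound \eqref{eq:old} as $\eps_0\downarrow0$ & $V_b$ if $\sigma_l<\sigma_u$ & $V_b$ if $\sigma_l=\sigma_u$\\ \hline
$\cos(s-t)$ & $[0,3/4]$ & $2$ & $b^{26}\eps^{-4}$ & $b^3$ & $b^2$\\
$\exp(-|s-t|)$ & $[0,1]$ & $1$ & $b^{26}\eps^{-4}$ & $b^4$ & $b^2$\\
$\exp(-|s-t|^{1/2})$ & $[0,1]^2$ & $1/2$ & $b^{230}\eps^{-16}$ & $b^6$ & $b^3$\\ \hline
\end{tabular}
\caption{Orders of the bounds on the worst-case relative second moment.}\label{tab}
\end{table}

For the second field, Theorem \ref{thm:bias} also lowers the lattice size from about $b^{10}\eps^{-2}$ in \cite{LX} to $b^2\eps^{-2}\log(b/\eps)$.

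\section{Proofs of main results}\label{sec:proofs}

The letters $C$ and $c$ denote positive constants that may change from line to line and have the same dependence as $\kappa$. We take $b_0\ge e$ as large as needed. The lemmas are proved in Section \ref{sec:lemmas}.

Let $\PB=1-\Phi$. We have $\PB(v)\asymp v^{-1}e^{-v^2/2}$ for $v\ge1$, and the normal hazard rate at $v$ lies between $v$ and $\max(v,0)+1$. Thus $e^{v^2/2}\PB(v)$ is decreasing, and for $v,x\ge0$,
\begin{equation}\label{eq:tail}
\PB(v-x)\le e^{(v+1)x}\PB(v),\qquad \PB(v+x)\le e^{-vx}\PB(v).
\end{equation}
Since $f(s)+f(t)$ has variance $2+2r(s,t)$, the same monotonicity gives, for $v>0$,
\begin{equation}\label{eq:pair}
P(f(s)>v,\ f(t)>v)\le P(f(s)+f(t)>2v)\le\PB(v)\,e^{-v^2\{1-r(s,t)\}/4}.
\end{equation}
Clearly $w\ge\PB(u(t))$ for every $t$. By C1,
\begin{equation}\label{eq:u}
u_\pm\asymp b,\qquad|\Theta|\asymp B/b,\qquad|u(s)-u(t)|\le C(B/b)|s-t|^\beta .
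\end{equation}
Conversely, there is $c_1>0$, depending only on C1, such that every function $u$ with
\begin{equation}\label{eq:real}
u_+-2c_1B/b\le u\le u_+,\qquad|u(s)-u(t)|\le c_1(B/b)|s-t|^\beta
\end{equation}
is the boundary of a pair in $\cC$. Indeed, take $\mu=\mu_l$ and $\sigma=(b-\mu_l)/u$ if $\sigma_l<\sigma_u$, and take $\mu=b-\sigma_lu$ otherwise. Put $\Theta_0=[u_+-2c_1B/b,\,u_+-c_1B/b]$.

Let $\bar\xi$ be the average of $n$ i.i.d.\ variables with values in $[0,a]$ and mean $m$. Bernstein's inequality \cite[Theorem 2.10]{BLM} states that $|\bar\xi-m|\le\sqrt{2amz/n}+az/(3n)$ with probability at least $1-2e^{-z}$. Hence, for $0<\eps\le1$,
\begin{equation}\label{eq:bern}
\Pr\Big(|\bar\xi-m|>\eps m+\frac{az}{n\eps}\Big)\le2e^{-z}.
\end{equation}

\begin{proof}[\bf Proof of Proposition \ref{prop:disc}]
Every $v\in\Theta$ belongs to a subinterval of $\Theta$ of length one. Therefore
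\begin{equation}\label{eq:theta}
\frac1{|\Theta|}\int_\Theta e^{\theta v-\theta^2/2}\,d\theta\ge\frac{e^{(v^2-1)/2}}{|\Theta|}\ge\frac{c}{B\PB(v)} .
\end{equation}
If $f(t)>u(t)$, keep only the term $t$ in \eqref{eq:disc} and take $v=u(t)$. This gives $W\le CMB\PB(u(t))\le CMBw$.

For the converse, fix $\rho\in(0,1]$ with $\rho\le|s-t|^\beta$ for all $s\ne t$. Let $s\in T$, and let $v$ run over a grid of spacing $1/b$ in $\Theta_0$. The boundary $u(t)=v+c_1\rho(B/b)I(t\ne s)$ satisfies \eqref{eq:real}, and its event contains
\[
D_{s,v}=\Big\{\max_{t\ne s}f(t)\le v<f(s)\le v+1/b\Big\}.
\]
By \eqref{eq:tail} and \eqref{eq:pair}, we have $w=(1+o(1))\PB(v)$ and $P(D_{s,v})\ge(1-e^{-v/b}-o(1))\PB(v)$, uniformly in $s$ and $v$. There are at least $c_1MB$ such sets and they are disjoint, so one of them has $Q(D_{s,v})\le1/(c_1MB)$. Now use the Cauchy--Schwarz inequality $P(D_{s,v})^2\le Q(D_{s,v})E^QL^2$.
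\end{proof}

The bias bound rests on two lemmas. The first controls the effect of lowering a boundary and uses no regularity of $f$ beyond C3. The second controls the field on a small set.

\begin{lemma}\label{lem:shift}
Let $U\subset T$ be nonempty, let $v:U\to\Theta$ be any function, and put $p(x)=P(f(t)>v(t)-x\text{ for some }t\in U)$. Then $p(x)\le e^{Cbx}p(0)$ for $0\le x\le1$.
\end{lemma}

\begin{lemma}\label{lem:local}
Let $K\subset T$ be nonempty with diameter at most $\ell$, where $0<\ell\le h_f$. For $v\in[u_--1,u_++1]$ and $0\le x\le1$,
\[
P\Big(\sup_Kf>v\Big)\le C\PB(v),\qquad
P\Big(\sup_Kf>v,\ \inf_Kf\le v-x\Big)\le Ce^{-cx^2\ell^{-\alpha}}\PB(v).
\]
\end{lemma}

\begin{proof}[\bf Proof of Theorem \ref{thm:bias}]
Let $x=c_2\eps/b$ with $c_2$ small. For $s\in T_N$, let $K_s$ be the part of $T$ within distance $\kappa_m/N$ of $s$. These sets cover $T$. If $\kappa$ is large, each has diameter at most $2\kappa_m/N\le h_f$, and $|u-u(s)|\le x$ on $K_s$ by \eqref{eq:u}.

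On $A^T$ there is thus an $s$ with $\sup_{K_s}f>u(s)-x$. For this $s$, either $f(s)>u(s)-2x$ or $\inf_{K_s}f\le u(s)-2x$. Lemmas \ref{lem:shift} and \ref{lem:local}, together with $\PB(u(s)-x)\le Cw$, give
\[
w\le e^{Cbx}w^{T_N}+CN^de^{-cx^2N^\alpha}w .
\]
Choose $c_2$ so that $e^{Cbx}\le1+\eps/2$. We have $N^de^{-cx^2N^\alpha}\le Cx^{-2d/\alpha}e^{-cx^2N^\alpha/2}$ and $x^2N^\alpha\ge c_2^2\kappa^\alpha\log(b/\eps)$. For large $\kappa$ the last term is therefore at most $\eps w/2$, and $w^{T_N}\ge(1-\eps)w$ follows.
\end{proof}

The next lemma is the key property of Algorithm \ref{alg:one}. It holds for every continuous path.

\begin{lemma}\label{lem:dom}
If $v\in\Theta$ and $\sup_Sf>v$, then the weight \eqref{eq:RN} satisfies $W\le CBh_f^{-d}\PB(v)$.
\end{lemma}

We also need a lower bound for $w$, the corresponding property of Algorithm \ref{alg:two}, and an approximation of $A^S$ by unions of listed events.

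\begin{lemma}\label{lem:overlap}
Assume C5. Let $0<\ell\le h$, and let $t_1,\dots,t_m$ lie in distinct $\ell$-cells of $T_0$. Then $\sum_i\PB(u(t_i))\le C(h_f/\ell)^dw$ for every pair in $\cC$.
\end{lemma}

\begin{lemma}\label{lem:bal}
Algorithm \ref{alg:two} is well defined, and $E^Q[W;D]=\nu(D)$ for measurable $D\subset\bigcup_iE_i$. There are numbers $a_i$ such that $W\le a_i$ on $E_i$ and $\sum_{i\in I}a_i\le R\,\nu(E_I)$ for every $I$.
\end{lemma}

Discarded events are $Q$-null, and we assign them $a_i=0$. Given a pair and a list $\cE(\ell,\eps)$, let $v_K$ be the largest level not exceeding $\inf_Ku$, and put $\Sigma=\sum_K\PB(v_K)$. Each cell contains a point $t_K$ with $u(t_K)<v_K+\eps/b$, so that $\PB(v_K)\le C\PB(u(t_K))\le Cw$. Together with Lemma \ref{lem:overlap}, this gives
\begin{equation}\label{eq:Sigma}
\Sigma\le C\ell^{-d}w\ \text{ always},\qquad
\Sigma\le C(h_f/\ell)^dw\ \text{ if $\ell\le h$ and C5 holds with $T_0=T$}.
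\end{equation}

\begin{lemma}\label{lem:brack}
Let $0<\eps\le1$, and choose $\ell$ in one of the following ways:
\begin{itemize}
\item[(a)] $\ell=\eps^{1/\beta}h_c$;
\item[(b)] $\ell=c_0\eps^{4/\alpha}(\log b)^{-1/\alpha}h_f$, where $c_0\le1$ is a sufficiently small constant;
\item[(c)] $\ell=\eps^{4/\alpha}h_f$, provided that C5 holds with $T_0=T$.
\end{itemize}
For every pair there are events $A^-\subset A^S\subset A^+$ with $P(A^+\setminus A^-)\le C\eps w$. Each of $A^\pm$ is a union of events from $\cE(\ell,\eps)$, one for each cell $K$, whose level is at least $v_K$.
\end{lemma}

\begin{proof}[\bf Proof of Theorem \ref{thm:var}]
Let $t$ minimize $u$ over $T$. On $A^S$ we have $\sup_Sf>u(t)$, so Lemma \ref{lem:dom} gives $L\le CBh_f^{-d}\PB(u(t))$. Part (i) follows from $\PB(u(t))\le w$. Part (iii) follows from Lemma \ref{lem:overlap} with $m=1$ and $\ell=h$.

For (ii), take $A^+=E_I$ from Lemma \ref{lem:brack}(a) with $\eps=1$. By Lemma \ref{lem:bal},
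\[
L\le\sum_{i\in I}a_i\le RP(A^+)\le CBh_c^{-d}w .
\]
The smaller of the bounds in (i) and (ii) is $CV_bw$. The remaining claims follow from $E^QL\le w$ and \eqref{eq:bern}.
\end{proof}

For simultaneous accuracy we use a deviation bound that covers all unions of listed events.

\begin{lemma}\label{lem:unions}
Let $Q$ be a probability measure, and let $0\le W\le a_i$ hold $Q$-almost surely on $E_i$, for $i=1,\dots,R$. Put $\nu(A)=E^Q[W;A]$, and let $\hat\nu(A)$ be the average of $WI(A)$ over $n$ independent draws from $Q$. For $0<\eps\le1$, with probability at least $1-\delta$,
\[
|\hat\nu(E_I)-\nu(E_I)|\le\eps\,\nu(E_I)+\frac{4\log(2R/\delta)}{n\eps}\sum_{i\in I}a_i\qquad\text{for all }I\subset\{1,\dots,R\}.
\]
\end{lemma}

\begin{proof}[\bf Proof of Theorem \ref{thm:sim}]
If $h_c\ge h_f$, choose $\ell$ as in Lemma \ref{lem:brack}(a). Otherwise use (c) for Algorithm \ref{alg:one} and (b) for Algorithm \ref{alg:two}. In every case $\ell\le h$ and $B\ell^{-d}\le C\Lambda V_b\eps^{4-q_0}$. Work with the list $\cE(\ell,\eps)$.

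For Algorithm \ref{alg:one}, Lemma \ref{lem:dom} allows $a_i=CBh_f^{-d}\PB(v)$ for an event of level $v$. If $E_I$ is $A^+$ or $A^-$, then \eqref{eq:Sigma} gives $\sum_Ia_i\le CB\ell^{-d}w$. For Algorithm \ref{alg:two}, Lemma \ref{lem:bal} gives $\sum_Ia_i\le RP(A^+)\le CB\eps^{-1}\ell^{-d}w$. Moreover, $\log(2R/\delta)\le C\eps^{-1}\log(b/\delta)$.

For $n$ as in the theorem, Lemma \ref{lem:unions} thus provides one event of probability at least $1-\delta$ on which
\[
|\hat\nu(A^\pm)-P(A^\pm)|\le C\eps w\qquad\text{for all pairs}.
\]
Now $\hat\nu(A^-)\le Z\le\hat\nu(A^+)$, and both $P(A^\pm)$ are within $C\eps w$ of $w^S$. Hence $|Z-w^S|\le C\eps w$ for all pairs. Replacing $\eps$ by $\eps/C$ finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:pilot}]
By Lemma \ref{lem:bal}, the conditional mean of $Z$ given the pilot is $\nu(A^S)$, and $E\nu(A^S)=w^S$.

Apply Lemma \ref{lem:unions} to the pilot, with the numbers $a_i$ from Lemma \ref{lem:dom}. For $A^\pm$ their sum is at most $CRBh_f^{-d}w$. So, with probability at least $1-\delta$, all pairs satisfy $|\nu(A^\pm)-P(A^\pm)|\le C\eps w$, and in particular $\nu(A^+)\le Cw$. Condition on such a pilot.

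In the setting of Theorem \ref{thm:sim}, Lemmas \ref{lem:bal} and \ref{lem:unions} give $|\hat\nu(A^\pm)-\nu(A^\pm)|\le C\eps w$ for all pairs with probability at least $1-\delta$, and we conclude as before. In the setting of Theorem \ref{thm:var}, we have $L\le R\nu(A^+)\le CV_bw$. Then \eqref{eq:bern} gives $|Z-\nu(A^S)|\le C\eps w$ with conditional probability at least $1-\delta$. Also $|\nu(A^S)-w^S|\le C\eps w$ with probability at least $1-\delta$, by Theorem \ref{thm:var}(i) and \eqref{eq:bern}. It remains to rescale $\eps$ and $\delta$ by constants.

For step 1 we use Charikar's linear programming argument \cite{Ch}. Let $G$ be the union of the sets already formed. Over probability vectors $y$ on the unused indices, minimize
\[
\int\max_i\{y_iI(E_i\setminus G)\}\,d\nu=\int_0^\infty\nu\big(E_{\{i:y_i>s\}}\setminus G\big)\,ds .
\]
This is a linear program because $\nu$ has at most $m$ atoms. Taking $y$ uniform on $I$ gives the ratio in step 1. Conversely, $\int_0^\infty|\{i:y_i>s\}|\,ds=1$, so some level set of an optimal $y$ has ratio at most the optimal value. That level set can be taken as $I_g$.
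\end{proof}

The lower bounds come from a large family of nearly disjoint events.

\begin{lemma}\label{lem:pack}
Under the assumptions of Theorem \ref{thm:low}, there are $R\ge cV_b$ pairs in $\cC$, with events $A_i^S$ and probabilities $w_i=P(A_i^T)$, and disjoint Borel sets $D_i\subset A_i^S$ of paths on $S$, such that $P(A_i^S\setminus D_i)\le w_i/32$.
\end{lemma}

\begin{proof}[\bf Proof of Theorem \ref{thm:low}]
Put $p_i=Q(D_i)$, so that $\sum_ip_i\le1$. By increasing $b_0$ we may assume $R\ge1024$. For (i) and (ii), fix $i$ with $p_i\le1/R$ and drop the subscript.

(i) We have $P(D)\ge w/4$ and $P(D)^2\le pE^QL^2$. Hence $\mathrm{Var}^Q(L)\ge(R/16-1)w^2$.

(ii) Note that $E^QL\le w$ and $E^Q[L;D^c]\le w/32$. If $n\le3$, Markov's inequality gives $\Pr(Z\ge3w/4)\le3p+1/24\le1/2$, which suffices.

Let $n\ge4$ and $\eta=\max(\eps,1/n)\le1/4$. Define $Q'$ by the density $dQ'/dQ$ equal to $1-4\eta$ on $D$ and to $1+4\eta p/(1-p)$ on $D^c$. Then
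\[
E^{Q'}L\le(1-4\eta)w+8\eta w/32\le(1-2\eta)w,\qquad
E^Q\Big(\frac{dQ'}{dQ}\Big)^2=1+\frac{16\eta^2p}{1-p}\le e^{32\eta^2/R}.
\]
Feige's inequality \cite{Fe} states that independent nonnegative variables $\xi_1,\dots,\xi_n$ with means at most one satisfy $\Pr(\sum_k\xi_k<n+1)\ge1/13$. Since $(1+1/n)(1-2\eta)\le1-\eps$, the event $\{Z<(1-\eps)w\}$ has probability at least $1/13$ when the paths are drawn from $Q'$. By the Cauchy--Schwarz inequality, its probability under $Q$ is at least $13^{-2}e^{-32n\eta^2/R}$. Finally, $n\eta^2\le n\eps^2+1$ and $13^{-2}e^{-32/R}\ge1/200$.

(iii) Since $V_b\ge b$, we may assume $n\le R(\log R)/8$. The set $I=\{i:p_i\le2/R\}$ has at least $R/2$ elements. For $i\in I$, let $F_i$ be the event that no sampled path lies in $D_i$. Then
\[
\phi_i:=\Pr(F_i)\ge e^{-4n/R}\ge R^{-1/2},\qquad \Pr(F_i\cap F_j)=(1-p_i-p_j)^n\le\phi_i\phi_j\quad(i\ne j).
\]
Define
\[
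J=\frac1{|I|}\sum_{i\in I}\frac{\mathbf 1_{F_i}}{\phi_i},\qquad
J'=\frac1{|I|}\sum_{i\in I}\frac{\mathbf 1_{F_i\cap\{Z_i\ge w_i/2\}}}{\phi_i}.
\]
We have $EJ=1$ and $\mathrm{Var}(J)\le2R^{-1/2}$. Also $E[Z_i\mid F_i]\le w_i/\{32(1-p_i)\}\le w_i/16$, so $EJ'\le1/8$. If $Z_i\ge w_i/2$ for all $i$, then $J=J'$. The probability of this is at most
\[
\Pr(J<1/2)+\Pr(J'\ge1/2)\le8R^{-1/2}+1/4\le1/2.\qedhere
\]
\end{proof}

\subsection{Proofs of supporting lemmas}\label{sec:lemmas}

\begin{proof}[\bf Proof of Lemma \ref{lem:shift}]
The event defining $p(x)$ is a union of open subsets of the separable space of continuous paths, and hence a countable subunion. It therefore suffices to treat finite $U$.

Ehrhard's inequality \cite{Eh} states that, for a standard Gaussian measure $\gamma$, convex sets $H_1,H_2$ and $0<a<1$,
\[
\Phi^{-1}\big(\gamma(aH_1+(1-a)H_2)\big)\ge a\Phi^{-1}(\gamma(H_1))+(1-a)\Phi^{-1}(\gamma(H_2)).
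\]
Write $f$ on $U$ as a linear image of a standard Gaussian vector, and apply this to the polyhedra $\{f\le v-x\text{ on }U\}$. It follows that $G(x)=\Phi^{-1}(1-p(x))$ is concave.

Let $m$ be a median of $\sup_Tf$, and put $x_0=u_--m\ge cb\ge1$. Then $p(x_0)\le1/2$, so $G(x_0)\ge0$. Also $p(0)\ge\PB(u_++1)$, so $0\le G(0)\le u_++1$. Concavity gives $G(x)\ge(1-x/x_0)G(0)\ge G(0)-Cx$. Since $p=\PB\circ G$, the claim follows from \eqref{eq:tail}.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:local}]
Put $\eta=\ell^{\alpha/2}\le1/b$ and fix $s\in K$. The field $g(t)=f(t)-r(s,t)f(s)$ is independent of $f(s)$ and vanishes at $s$. Its increments have variance no larger than those of $f$. By C4, the set $K$ has diameter at most $C\eta$ in the canonical metric of $g$, and for $y\le1$ it is covered by $Cy^{-2d/\alpha}$ balls of radius $y\eta$. Dudley's entropy bound and the Borell--TIS inequality \cite[Theorems 1.3.3 and 2.1.1]{AT} show that $\xi=\sup_K|g|$ satisfies $E\xi\le C\eta$ and $P(\xi>\eta y)\le Ce^{-cy^2}$ for $y\ge0$. In particular, $Ee^{2(v+1)\xi}\le C$.

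On $K$ we have $0<1-\kappa_r\eta^2\le r(s,\cdot)\le1$. Hence $\sup_Kf>v$ implies $\max(f(s),0)>v-\xi$. Given $g$, this has probability at most $2\PB(v-\xi)\le2e^{(v+1)\xi}\PB(v)$. Taking expectations proves the first bound.

If $\sup_Kf>v$ and $\xi\le1$, then $f(s)>v-\xi>0$, and
\[
\inf_Kf>(1-\kappa_r\eta^2)(v-\xi)-\xi\ge v-2\xi-C\eta .
\]
The event in the second bound therefore implies $2\xi>x-C\eta$, which also holds trivially if $\xi>1$. Its probability is at most $2\PB(v)E[e^{(v+1)\xi};\,2\xi>x-C\eta]$. By the Cauchy--Schwarz inequality, this is at most $C\PB(v)e^{-cx^2/\eta^2}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:dom}]
Let $a=(d+1)\log2$. Since $|S_j|\le C2^{jd}h_f^{-d}$, we have $\pi_t\ge ch_f^de^{-aj(t)}$. By C4,
\[
s_t^2\le1+4\lambda_t^2\kappa_r(2^{1-j(t)}h_f)^\alpha\le1+Cb^{-2}.
\]
Thus $e^{-\theta^2s_t^2/2}\ge ce^{-\theta^2/2}$ on $\Theta$.

The set $S_\infty$ is dense in $S$, so some $t\in S_\infty$ has $f(t)>v$. Fix $\theta\in\Theta$ and put $\gamma_j=a\sum_{i>j}i2^{-\alpha i/2}$. Among $t$ and its finitely many ancestors, let $z$ maximize $\theta f(z)+\gamma_{j(z)}$. Comparison with $t$ gives $\theta f(z)\ge\theta v-\gamma_0$. If $j=j(z)\ge1$, comparison with the parent $z'$ gives
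\[
\theta\{f(z)-f(z')\}\ge\gamma_{j(z')}-\gamma_j\ge\gamma_{j-1}-\gamma_j=aj/\lambda_z .
\]
Consequently $\theta Y_z\ge\theta v-\gamma_0+aj(z)$, and this also holds when $j(z)=0$. The gain $aj(z)$ cancels the small mass of $z$, so that
\[
\sum_{y\in S_\infty}\pi_ye^{\theta Y_y-\theta^2s_y^2/2}\ge\pi_ze^{\theta Y_z-\theta^2s_z^2/2}\ge ch_f^d\,e^{\theta v-\theta^2/2}.
\]
Integrate over $\theta$ and use \eqref{eq:theta}.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:overlap}]
First let $\ell\le h_f$, and let $J$ count the indices $i$ with $f(t_i)>u(t_i)$. Apply \eqref{eq:pair} at the smaller of the two levels and use C5. This gives
\[
EJ^2\le\sum_{i,k}\{\PB(u(t_i))+\PB(u(t_k))\}\,e^{-c(|t_i-t_k|/h_f)^\alpha}\le C(h_f/\ell)^dEJ,
\]
because a ball of radius $jh_f$, $j\ge1$, contains at most $Cj^d(h_f/\ell)^d$ of the points. The claim follows from $w\ge P(J>0)\ge(EJ)^2/EJ^2$.

Now let $h_f<\ell\le h$, so that $h=h_c$. By convexity, the part of $T_0$ within distance $\ell$ of $t_i$ has volume at least $c\ell^d$. On it $u\le u(t_i)+C/b$, by \eqref{eq:u}. These sets have bounded overlap, and so
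\[
\sum_i\PB(u(t_i))\le C\ell^{-d}\int_{T_0}\PB(u(t))\,dt\le C(h_f/\ell)^d\sum_K\sup_{t\in K}\PB(u(t)),
\]
where $K$ runs over the $h_f$-cells of $T_0$. The last sum is at most $Cw$ by the first case.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:bal}]
We have $m_1>0$ because null events were discarded. The set $I_g\cup I_{g+1}$ was a candidate at stage $g$, and its ratio is a weighted average of $m_g$ and $m_{g+1}$. Hence $0<m_1\le m_2\le\cdots$. The sets $G_g$ partition $\bigcup_iE_i$, and $dQ/d\nu=1/(Rm_g)$ on $G_g$. This proves the first claim.

For $i\in I_g$, put $a_i=Rm_g$. Since $E_i\subset G_1\cup\dots\cup G_g$, we have $W\le a_i$ on $E_i$. By minimality,
\[
|I\cap I_g|\,m_g\le\nu\Big(E_{I\cap I_g}\setminus\bigcup_{k<g}G_k\Big)\le\nu(E_I\cap G_g).
\]
Summing over $g$ proves the last claim.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:brack}]
Put $x=\eps/b$ and $A_k=\bigcup_K\{\sup_Kf>v_K+kx\}$. Take $A^+=A_0$, which contains $A^S$.

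In case (a), \eqref{eq:u} gives a constant integer $k_0$ such that $u\le v_K+k_0x$ on each $K$. Take $A^-=A_{k_0}\subset A^S$. Lemma \ref{lem:shift} gives $P(A^+)\le e^{C\eps}P(A^-)$, and $P(A^-)\le w$.

In cases (b) and (c), take $A^-=\bigcup_K\{\inf_Kf>v_K+x\}$. This event lies in $A^S$ because $u(t_K)<v_K+x$. By Lemmas \ref{lem:shift} and \ref{lem:local},
\[
P(A^+)\le e^{C\eps}P(A_2)\le e^{C\eps}\big\{P(A^-)+Ce^{-cx^2\ell^{-\alpha}}\Sigma\big\}.
\]
It remains to show that $e^{-cx^2\ell^{-\alpha}}\Sigma\le C\eps w$. In case (c), \eqref{eq:Sigma} bounds the left side by $Ce^{-c/\eps^2}\eps^{-4d/\alpha}w$, which suffices. In case (b),
\[
x^2\ell^{-\alpha}=c_0^{-\alpha}\eps^{-2}\log b\ge\tfrac12c_0^{-\alpha}(\eps^{-2}+\log b),\qquad
\Sigma\le Cc_0^{-d}\eps^{-4d/\alpha}(b^2\log b)^{d/\alpha}w .
\]
The required bound follows once $c_0$ is fixed sufficiently small.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:unions}]
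Label the events so that $a_1\ge\dots\ge a_R$. For $I=\{i_1<\dots<i_m\}$ and $j\ge0$ with $2^j\le m$, put
\[
H_j=\bigcup_{k\le m,\ k<2^{j+1}}E_{i_k}\ \setminus\bigcup_{k<2^j}E_{i_k}.
\]
These sets partition $E_I$, and $W\le a_{i_{2^j}}$ on $H_j$. For a given $j$, the set $H_j$ and this bound are determined by a nonempty set of fewer than $2^{j+1}$ indices. There are thus at most $R^{2^{j+1}}$ possibilities as $I$ varies.

Apply \eqref{eq:bern} to each possibility with $z=2^{j+1}\log(2R/\delta)$. The total failure probability is at most $\sum_{j\ge0}2(\delta/2)^{2^{j+1}}\le\delta$. Outside the failure event, summing over $j$ gives
\[
|\hat\nu(E_I)-\nu(E_I)|\le\eps\nu(E_I)+\frac{\log(2R/\delta)}{n\eps}\sum_j2^{j+1}a_{i_{2^j}}
\]
for every $I$. Finally, $2^{j+1}a_{i_{2^j}}\le4\sum_{2^{j-1}<k\le2^j}a_{i_k}$ by monotonicity.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:pack}]
Fix a large integer $k$, and then take $b$ large. Until the last sentence, $C$ and $c$ do not depend on $k$. Choose at least $c(kh)^{-d}$ centers $s$, at mutual distances at least $4kh$, whose closed balls $U_s$ of radius $kh$ lie in $T_0$. Let $v$ run over a grid of spacing $k/b$ in $\Theta_0$. Since $\beta\le1$, each of the functions
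\[
u_{s,v}(t)=\min\{u_+,\ v+c_1(B/b)|t-s|^\beta\}
\]
satisfies \eqref{eq:real}. This produces at least $ck^{-d-1}V_b$ pairs in $\cC$. Put $\Gamma=(h/h_f)^d\ge1$. Lemma \ref{lem:overlap} with $m=1$ and $\ell=h$ gives
\begin{equation}\label{eq:wlow}
w_{s,v}\ge c\,\Gamma\PB(v).
\end{equation}
Let $M_s=\sup_{U_s\cap S}f$, with $\sup\emptyset=-\infty$, and define
\[
D_{s,v}=A^S_{s,v}\cap\Big\{\max_{z\ne s}M_z\le v<M_s\le v+k/b\Big\},
\]
where $z$ runs over the centers. These sets are disjoint, because the location and the value of $\max_zM_z$ determine $(s,v)$. On $A^S_{s,v}\setminus D_{s,v}$, one of the following three events occurs.

\emph{First event: $f(t)>u_{s,v}(t)$ for some $t\in T\setminus U_s$.} For $j\ge k$, the shell $\{t\in T:jh<|t-s|\le(j+1)h\}$ has at most $Cj^d\Gamma$ cells of diameter $h_f$. Since $Bh^\beta\ge1$, the boundary on this shell is at least $\min(u_+,v+c_1j^\beta/b)$. The shells on which this minimum equals $u_+$ contribute at most $P(\sup_Tf>u_+)\le Ch_f^{-d}\PB(u_+)$ in total. By Lemma \ref{lem:local} and \eqref{eq:tail}, the event has probability at most
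\[
C\Gamma\PB(v)\sum_{j\ge k}j^de^{-cj^\beta}+Ch_f^{-d}e^{-cB}\PB(v).
\]

\emph{Second event: $\sup_{U_s}f>v+k/b$.} The ball $U_s$ has at most $Ck^d\Gamma$ cells of diameter $h_f$. The same two bounds give probability at most $Ck^de^{-ck}\Gamma\PB(v)$.

\emph{Third event: $\sup_{U_s}f>v$ and $\sup_{U_z}f>v$ for some $z\ne s$.} Let $K$ and $K'$ be $h_f$-cells of $U_s$ and $U_z$. Fix $t\in K$ and $\tilde t\in K'$, and put $\Delta=|t-\tilde t|/h_f\ge2k$. Let $x=c_3\Delta^{\alpha/2}/b=c_3|t-\tilde t|^{\alpha/2}$, where $c_3=(\operatorname{diam}T)^{-\alpha/2}$, so that $x\le1$. If both suprema over $K$ and $K'$ exceed $v$, then either one of the two infima is at most $v-x$, or both $f(t)$ and $f(\tilde t)$ exceed $v-x$. Lemma \ref{lem:local}, \eqref{eq:tail}, \eqref{eq:pair} and C5 give
\[
P\Big(\sup_Kf>v,\ \sup_{K'}f>v\Big)\le C\PB(v)\big(e^{-c\Delta^\alpha}+e^{C\Delta^{\alpha/2}-c\Delta^\alpha}\big)\le C\PB(v)e^{-c\Delta^\alpha}.
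\]
Summing over all $K'$ and then over $K$ bounds the probability of the third event by
\[
Ck^d\,\Gamma\PB(v)\sum_{j\ge k}j^de^{-cj^\alpha}.
\]

Divide the three bounds by \eqref{eq:wlow}. The term $h_f^{-d}e^{-cB}$ tends to zero as $b\to\infty$, and all other terms tend to zero as $k\to\infty$, uniformly in $b$. Fixing $k$ and then $b_0$ sufficiently large makes the total at most $1/32$ and leaves at least $cV_b$ pairs.
\end{proof}

\end{document}
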